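# Tolerant Testing of Grainedness of Distributions at Every Confidence Level, and Application to Distance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution over $[n]$ is *$m$-grained* if all its probabilities are multiples of $1/m$. Canonne, Sen and Yang (ITCS 2025) showed that testing this property takes $\Omega(m/\log m)$ samples, for $m=O(n)$, a small constant distance and constant failure probability. We study the tolerant problem: decide, with failure probability $e^{-t}\le 1/3$, whether a distribution is $\varepsilon_1$-close to or $\varepsilon_2$-far from being $m$-grained. Write $k=\min(n,m)$, $\delta=\varepsilon_2-\varepsilon_1$ and $\rho=\varepsilon_1/\varepsilon_2$. For all $n,m\ge2$ and $0\le\varepsilon_1<\varepsilon_2\le ck/m$, where $c>0$ is a universal constant, we prove that the sample complexity is
$$\Theta\left(\frac{m}{\delta\log(2+\delta m/t)}+\frac{t+\sqrt{kt}}{\delta^2}+\frac{k\rho^2}{\delta^2\log(2+k\rho^4/t)}\right).$$
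The problem is trivial for $\varepsilon_2\ge k/m$. We also determine, up to constant factors, the cost of estimating the distance to grainedness to any accuracy below a small constant times $k/m$.

**Keywords and phrases** Distribution testing, Grained distributions, Tolerant testing, Lower bounds

## 1 Introduction

A distribution tester receives independent samples from an unknown distribution $p$ over $[n]$. It must tell whether $p$ has a given property or is far from it in total variation distance. A *tolerant* tester [15] must also accept distributions that are merely close to the property. Writing $\mathrm{dist}(p)$ for the distance from $p$ to the property, an $(\varepsilon_1,\varepsilon_2,\gamma)$-tester behaves as follows:

- if $\mathrm{dist}(p)\le\varepsilon_1$, it accepts with probability at least $1-\gamma$;
- if $\mathrm{dist}(p)>\varepsilon_2$, it rejects with probability at least $1-\gamma$.

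### Grainedness of distributions

Throughout, the property is *$m$-grainedness*: $mp_i\in\mathbb Z$ for every $i$. These are the distributions obtained by drawing uniformly from a multiset of size $m$. Goldreich and Ron [8] showed that testing this property takes $m^{1-o(1)}$ samples. Canonne, Sen and Yang [4, Theorem 1.1] raised the bound to the optimal $\Omega(m/\log m)$. Both results concern $\varepsilon_1=0$, a small constant $\varepsilon_2$, and $\gamma=1/3$.

Our main theorem lets all five parameters vary. Let $s^*$ be the least number of samples used by an $(\varepsilon_1,\varepsilon_2,\gamma)$-tester, and put
$$k=\min(n,m),\qquad \delta=\varepsilon_2-\varepsilon_1,\qquad \rho=\varepsilon_1/\varepsilon_2,\qquad t=\log(1/\gamma).$$

▶ **Theorem 1.1.** *There is a universal constant $c>0$ such that, for all $n,m\ge2$, $0<\gamma\le1/3$ and $0\le\varepsilon_1<\varepsilon_2\le ck/m$,*
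$$s^*=\Theta\left(\frac{m}{\delta\log(2+\delta m/t)}+\frac{t+\sqrt{kt}}{\delta^2}+\frac{k\rho^2}{\delta^2\log(2+k\rho^4/t)}\right).\tag{1}$$
*The implied constants are universal. The upper bound holds for all $0\le\varepsilon_1<\varepsilon_2<1$.*

The restriction on $\varepsilon_2$ is necessary up to the value of $c$, since every $p$ has $\mathrm{dist}(p)\le k/m$ (Lemma 1.4). The case $\varepsilon_1=0$, $\gamma=1/3$ gives the dependence on the distance asked for in [4, Section 5]. The following two cases show what tolerance and confidence cost.

▶ **Corollary 1.2.** *Let $n\ge m\ge 2$ and $\varepsilon_2\le c$.*

1. *If $\gamma=1/3$, $\varepsilon_2\ge m^{-1/3}$ and $\varepsilon_1\le\varepsilon_2/2$, then $s^*=\Theta\big(\frac{m}{\log m}\big(\frac1{\varepsilon_2}+\frac{\varepsilon_1^2}{\varepsilon_2^4}\big)\big)$.*
2. *If $\varepsilon_1<\varepsilon_2$ are constants and $\gamma\le1/3$, then $s^*=\Theta\big(\frac{m}{\log(2+m/t)}+t\big)$.*

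Both follow by substitution. For the first, when $\rho^2\le\varepsilon_2$, the last term of (1) is at most a constant times its value at $\rho^2=\varepsilon_2$.

In the first regime, tolerance is therefore free exactly up to $\varepsilon_1=\Theta(\varepsilon_2^{3/2})$. In the second, failure probability $\exp(-m^{0.99})$ is free, while failure probability $\exp(-m/\log m)$ raises the complexity to $\Theta(m/\log\log m)$.

### Estimating the distance to grainedness

▶ **Theorem 1.3.** *For all $n,m\ge2$, $\delta\in(0,1)$ and $\gamma\le1/3$, one can estimate $\mathrm{dist}(p)$ within $\pm\delta$, with probability at least $1-\gamma$, from*
$$O\left(\frac1{\delta^2}\left(t+\frac{k}{\log(2+k/t)}\right)\right)$$
*samples. This is optimal whenever $\delta\le ck/(6m)$.*

The bound stops growing with $n$ once $n\ge m$, and it keeps the logarithmic saving however small $\delta$ is.

### 1.1 Overview of our techniques

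**Lower bounds.** We use moment matching [20]. As in [4], we weight the roots $y$ of a polynomial $P$ by $1/|P'(y)|$. Our roots are $0,1,2,3,12,27,\dots,3d^2$. They alternate in parity and their weights decay quickly.

Adding independent copies of the resulting variable gives an integer variable and a half-integer variable with many equal moments. This yields the first term of (1). Lagrange interpolation at the same roots yields the last term. We then place $\lfloor t\rfloor$ independent hard instances side by side to obtain the dependence on $\gamma$.

**Upper bounds.** The distance is a maximum of sums of periodic tent functions of the numbers $x_i=mp_i$. We approximate these functions by functions that are band-limited in the variable $\sqrt x$. Such functions have unbiased Poisson estimators with uniformly bounded increments. A chaining argument handles the maximum without a loss depending on $\delta$.

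When $\rho$ is small, estimating the distance is wasteful. We use instead a nonnegative function that vanishes at the integers and is nearly band-limited in $\sqrt x$. We apply it at two bandwidths, one for heavy elements and one for light elements.

### 1.2 Related work

Grained distributions were singled out by Goldreich [7]. Estimators of the sorted probability vector [17, 9] give tolerant testers with $O(n/(\delta^2\log n))$ samples when $\delta$ is not too small. Hao and Orlitsky [10] obtain this rate for additive Lipschitz functionals. For the related problem of testing support size, see Ferreira Pinto Jr. and Harms [6] and the optimal tester of Wang [19], which also combines tests at several scales.

The last two terms of (1) have counterparts in uniformity testing. The middle term is the complexity of that problem on $k$ elements [14, 5], and we follow [5] in obtaining high confidence from bounded differences. Canonne, Jain, Kamath and Li [3] characterized tolerant identity testing up to one logarithmic factor. Their lower bound contains the term $n\rho^2/(\varepsilon_2^2\log n)$, and the function in our Lemma 5.1 imitates their interpolation between quadratic and linear loss. Gaussian analogues appear in [12].

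Estimating a nonsmooth functional through an unbiased estimator of a trigonometric or polynomial approximation is due to Lepski, Nemirovski and Spokoiny [13] and Cai and Low [2]. See [11] for the Poisson setting.

### 1.3 Preliminaries

Logarithms are natural. The letters $C,c'$ denote positive universal constants whose values may change from line to line. We write $a\asymp b$ for $a=\Theta(b)$. For real $x$, let $\{x\}$ be its fractional part and $\langle x\rangle$ its distance to $\mathbb Z$.

For a nonnegative vector $x$ with integer sum, let $\Delta(x)$ be the minimum of $\frac12\|x-z\|_1$ over nonnegative integer vectors $z$ with the same sum. Thus $\mathrm{dist}(p)=\Delta(mp)/m$. For $\theta\in[0,1]$, define
$$\varphi_\theta(x)=\min\big((1-\theta)\{x\},\ \theta(1-\{x\})\big)=\min(\{x\},\theta)-\theta\{x\}.$$

▶ **Lemma 1.4.** *We have $\Delta(x)=\max_\theta\sum_i\varphi_\theta(x_i)$. Consequently $\frac12\sum_i\langle x_i\rangle\le\Delta(x)\le\sum_i\langle x_i\rangle$, and $\mathrm{dist}(p)\le k/m$.*

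**Proof.** For any integer $z_i$,
$$\varphi_\theta(x_i)\le(1-\theta)(x_i-z_i)_++\theta(z_i-x_i)_+.$$
If $z$ and $x$ have equal sums, the right-hand sides add up to $\frac12\|x-z\|_1$.

The number $F=\sum_i\{x_i\}$ is an integer, and the case $F=0$ is trivial. Otherwise round up the $F$ coordinates with the largest fractional parts and round the others down. With $\theta$ the $F$-th largest fractional part, all the inequalities become equalities.

The consequences follow from $\varphi_{1/2}=\frac12\langle\cdot\rangle$, $\varphi_\theta\le\langle\cdot\rangle$ and $\langle x_i\rangle\le\min(1,x_i)$. ◀

The squared Hellinger distance $H^2(P,Q)=\sum_j(\sqrt{P_j}-\sqrt{Q_j})^2$ is subadditive over products. It satisfies $\mathsf{d_{TV}}\le H$, $H^2\le2\mathsf{d_{TV}}$ and $H^2\le\chi^2$. We also use two classical results.

▶ **Fact 1.5** ([1, Theorem 6.2.4])**.** *An entire function of exponential type at most $T$ that is bounded by $B$ on $\mathbb R$ is bounded by $Be^{T|\mathrm{Im}\,w|}$ at every $w\in\mathbb C$.*

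▶ **Fact 1.6** (Dudley's inequality [18, Section 8.1])**.** *Let $\mathcal Y\subset\mathbb R^n$ be finite with $0\in\mathcal Y$ and Euclidean covering numbers $\mathcal N(r)$. For independent uniform signs $\xi_i$,*
$$\mathbb E\max_{y\in\mathcal Y}\Big|\sum_i\xi_iy_i\Big|\le C\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr.$$

**Organization.** Section 2 sets up the lower bound framework and derives the middle term of (1). Section 3 derives the other two terms. Section 4 proves Theorem 1.3, and Section 5 completes the upper bound of Theorem 1.1.

## 2 An $\Omega((t+\sqrt{kt})/\delta^2)$ lower bound

In Sections 2 and 3 we assume the hypotheses of Theorem 1.1. The constant $c$ is chosen after all other constants.

▶ **Lemma 2.1.** $s^*=\Omega(t/\delta^2)$.

**Proof.** Let $R=\lfloor k/2\rfloor\ge k/3$. Split $m$ into $2R$ integers, each at least $\lfloor m/(2R)\rfloor\ge m/(4R)$. For $\varepsilon\le2\varepsilon_2$, add $\varepsilon m/R\le1/2$ to half of them, subtract it from the others, and divide by $m$.

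By Lemma 1.4, the resulting distribution has distance exactly $\varepsilon$. Its $2R$ probabilities are at least $1/(8R)$. The choices $\varepsilon=\varepsilon_1$ and $\varepsilon=\varepsilon_1+2\delta$ therefore have KL divergence at most $2R(2\delta/R)^2\cdot8R=64\delta^2$. By data processing,
$$64\delta^2s^*\ge(1-2\gamma)\log\tfrac{1-\gamma}\gamma\ge c't.\qquad◀$$

Since $\delta m\le k$, the whole of (1) is $O(t/\delta^2)$ when $k=O(t)$. So for the remaining lower bounds we assume $k\ge At$, with $A$ a large constant. Put $\tau=\lfloor t\rfloor\ge1$ and $c_*=10^{-4}$. Given $\lambda>0$, let $\pi_U$ denote the law of the mixture $\mathrm{Poi}(\lambda U)$.

▶ **Proposition 2.2.** *Let $\alpha\in[0,\varepsilon_1]$ and $\lambda>0$. Let $1\le R\le k/(4\tau)$ be an integer, and put $\bar a=m/(R\tau)$. Suppose that finitely supported $U,V\ge0$ satisfy*
$$\mathbb EU=\mathbb EV\le c_*\bar a,\qquad \lambda\max(\operatorname{Var}U,\operatorname{Var}V)\le c_*\bar a,\tag2$$
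$$\mathbb E\langle U\rangle\le c_*\alpha\bar a,\qquad \Pr[\langle V\rangle\ge5(\alpha+\delta)\bar a]\ge1-c_*,\tag3$$
$$H^2(\pi_U,\pi_V)\le c_*/R.\tag4$$
*Then $s^*=\Omega(\lambda m)$.*

**Proof.** *One block.* Let $m'=\lfloor m/(2\tau)\rfloor\ge R\bar a/4$. A block is a vector $(X_1,\dots,X_R,X_0)$, where $X_1,\dots,X_R$ are independent copies of $U$ (a yes-block) or of $V$ (a no-block), and $X_0=m'-\sum_{i\ge1}X_i$. We condition on $X_0\ge0$ and on
$$\sum_{i\ge1}\langle X_i\rangle\le\frac{\alpha m}{2\tau}\quad\text{(yes)},\qquad\sum_{i\ge1}\langle X_i\rangle>\frac{2(\alpha+\delta)m}\tau\quad\text{(no)}.$$
By Markov's inequality, the conditioning discards probability at most $6c_*$. For no-blocks we apply it to the number of $i$ with $\langle X_i\rangle<5(\alpha+\delta)\bar a$. Since $\langle X_0\rangle\le\sum_{i\ge1}\langle X_i\rangle$, Lemma 1.4 gives $\Delta\le\alpha m/\tau$ for yes-blocks.

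Suppose we observe independent counts $\mathrm{Poi}(\lambda X_i)$. Drop the conditioning, using $(X_0)_+$ in place of $X_0$. Then replace $(X_0)_+$ by the constant $\bar x=m'-R\,\mathbb EU\ge R\bar a/8$. Since $\mathsf{d_{TV}}(\mathrm{Poi}(u),\mathrm{Poi}(v))\le|u-v|/\sqrt v$, the second step changes the law of the counts by at most
$$\sqrt{\lambda\operatorname{Var}(X_0)/\bar x}\le\sqrt{8c_*}.$$
The two resulting product laws are within $\sqrt{c_*}$ of each other by (4). So the counts of the two kinds of block are within $12c_*+2\sqrt{8c_*}+\sqrt{c_*}<0.1$ in total variation.

*The full instance.* Concatenate $\tau$ independent blocks of the same kind. If $\alpha<\varepsilon_1$, append $J=\lceil2(\varepsilon_1-\alpha)m\rceil\le k/8$ pairs $(f,1-f)$, where $f=(\varepsilon_1-\alpha)m/J\le1/2$. Append one integer coordinate to bring the sum to $m$. This uses at most $k\le n$ coordinates. Call the vector $x$, and let $p=x/m$.

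As $\Delta$ is subadditive under concatenation, yes-instances have $\Delta(x)\le\alpha m+Jf=\varepsilon_1m$. No-instances have $\Delta(x)\ge\frac12\sum_i\langle x_i\rangle>\varepsilon_2m$.

With $\mathrm{Poi}(\lambda m)$ samples, the counts are independent $\mathrm{Poi}(\lambda x_i)$ given $x$. The overlap $\sum_j\min(P_j,Q_j)$ is supermultiplicative over products. Hence the two error probabilities of any test sum to at least $0.9^\tau\ge0.9^t$.

Suppose $\lambda m\ge Cs^*$ with $C$ large. Since $s^*\ge c't$ by Lemma 2.1, fewer than $s^*$ samples arrive with probability at most $e^{-t}/10$. The tester's errors then sum to at most $2.2e^{-t}$. This is less than $0.9^t$ for $t\ge\log3$, a contradiction. ◀

We verify (4) with a variant of a standard computation [20].

▶ **Lemma 2.3.** *Let $a,M>0$, and let $U,V\ge0$ lie in $[a-M,a+M]$ and share their first $L\ge1$ moments. Suppose $\lambda M^2\le aL/8$, and set $q=(\mathbb E(U-a)^2+\mathbb E(V-a)^2)/M^2$. Then $H^2(\pi_U,\pi_V)\le2e^{-L/2}$. If also $\Pr[U=a]\ge1/2$, then $H^2(\pi_U,\pi_V)\le2q^2e^{-L}$.*

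**Proof.** For constants $u,v$ we have $\sum_N\pi_u(N)\pi_v(N)/\pi_a(N)=e^{\lambda(u-a)(v-a)/a}$. Expanding the exponential,
$$\Gamma:=\sum_N\frac{(\pi_U(N)-\pi_V(N))^2}{\pi_a(N)}=\sum_{j>L}\frac{(\lambda/a)^j}{j!}\big(\mathbb E(U-a)^j-\mathbb E(V-a)^j\big)^2.$$
Each moment difference is at most $qM^j$ in absolute value, so $\Gamma\le q^2\sum_{j>L}(e/8)^j\le q^2e^{-L}$. By Cauchy–Schwarz, $H^2\le2\mathsf{d_{TV}}\le\sqrt\Gamma$, and $q\le2$. If $\Pr[U=a]\ge1/2$, then $\pi_U\ge\pi_a/2$ and $H^2\le2\Gamma$. ◀

The next lemma and Lemma 3.3 both use the parameters
$$R=\lfloor c_*k/(4\tau)\rfloor,\qquad a=\lceil m/k\rceil,\qquad\text{for which}\quad 2a\le c_*\bar a,\quad\bar a\asymp a\asymp m/k.\tag5$$

▶ **Lemma 2.4.** $s^*=\Omega(\sqrt{kt}/\delta^2)$.

**Proof.** Take $\alpha=0$ and $b=5\delta\bar a\le1/2$. Let $U=a$, and let $V=a\pm b$ with a uniform sign. Put $\lambda=c_1a/(b^2\sqrt R)$ for a small constant $c_1$. Then (2) and (3) hold.

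Lemma 2.3 with $L=1$ and $M^2=a/(8\lambda)\ge b^2$ has $q=8c_1/\sqrt R$, which gives (4). Finally, $\lambda m\asymp\sqrt{kt}/\delta^2$. ◀

## 3 Lower bounds from many matching moments

### 3.1 Construction of the basic random variables

▶ **Lemma 3.1.** *Let $d\ge1$ be an integer and $0<\zeta\le1/2$. There are finitely supported random variables $Y,Y_0,Y_1\in[0,3d^2]$, with $Y$ and $Y_0$ integer-valued, such that:*

1. *$\mathbb EY\le C$, $\mathbb EY^2\le Cd$, and $\mathbb E[(-1)^YY^j]=0$ for $0\le j\le d+1$;*
2. *$Y_0$ and $Y_1$ share their first $d+2$ moments, $\mathbb EY_0^2\le C\zeta^2$, and $\Pr[Y_1\ne\zeta^2]\le C\zeta^2$.*

**Proof.** Let $P(z)=z(z-1)(z-2)\prod_{j=1}^d(z-3j^2)$. For each root $y$, let $w(y)=|P'(0)/P'(y)|$. Then $w(0)=1$ and
$$w(1)=2\prod_{j=1}^d\Big(1-\frac1{3j^2}\Big)^{-1},\qquad w(2)=\prod_{j=1}^d\Big(1-\frac2{3j^2}\Big)^{-1},$$
$$w(3j^2)=\frac4{(3j^2-1)(3j^2-2)}\cdot\frac{d!^2}{(d+j)!\,(d-j)!}\le\frac C{j^4}.$$
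Hence $\sum_yyw(y)\le C$ and $\sum_yy^2w(y)\le Cd$.

*Proof of item 1.* Take $\Pr[Y=y]\propto w(y)$. Consecutive roots alternate in parity, and the signs of $P'$ at them alternate too. It remains to note that $\sum_yy^j/P'(y)=0$ for $j\le\deg P-2=d+1$. Indeed, this sum is the coefficient of $z^{d+2}$ in the Lagrange interpolant of $z^j$.

*Proof of item 2.* Every polynomial $Q$ of degree at most $d+2$ satisfies
$$Q(\zeta^2)=\sum_yl_yQ(y),\qquad l_y=\frac{P(\zeta^2)}{(\zeta^2-y)P'(y)}.$$
Here $l_0>0$. Since $|P(\zeta^2)|\le\zeta^2|P'(0)|$, we have $|l_y|\le2\zeta^2w(y)/y$ for $y\ne0$.

Consider the measure with mass $(l_y)_+$ at each root $y$, and the measure with mass $1$ at $\zeta^2$ and mass $(-l_y)_+$ at each root $y$. They have equal moments of orders $0,\dots,d+2$, and their total mass is at least $1$. Normalize them to obtain $Y_0$ and $Y_1$. The two bounds follow from $\sum_{y\neq0}y^2|l_y|\le C\zeta^2$. ◀

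### 3.2 Construction of $U$ and $V$: integers against half-integers

▶ **Lemma 3.2.** $s^*=\Omega\big(m/(\delta\log(2+\delta m/t))\big)$.

**Proof.** By Lemma 2.1 we may assume $\delta m\ge At$. Take $\alpha=0$ and $R=\lceil10\delta m/\tau\rceil\le k/(4\tau)$. Then $1/(11\delta)\le\bar a\le1/(10\delta)$.

Choose an integer $L\asymp\log(2+R)$ with $2e^{-L/2}\le c_*/R$. For small constants $c_1,c_2$, put
$$K=\lfloor c_1\bar a\rfloor\ge1,\qquad K'=\min(K,L),\qquad d=\lceil L/K'\rceil\le 2L/K',\qquad\lambda=c_2K/L.$$

Let $W$ be the sum of $K'$ independent copies of $Y$. For $j\le L$, every monomial in the expansion of $W^j$ has some exponent at most $d$. Hence $\mathbb E[(-1)^WW^j]=0$. So $W$ is even with probability $1/2$, and its laws conditioned on the two parities share $L$ moments. Let $U$ be $K+W/2$ conditioned on $W$ even, and let $V$ be $K+W/2$ conditioned on $W$ odd.

*Proof of (2).* The means are at most $CK$. The variances are at most $\operatorname{Var}W\le CK'd\le 2CL$. It suffices to take $c_1,c_2$ small.

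*Proof of (3).* We have $\langle U\rangle=0$ and $\langle V\rangle=1/2\ge5\delta\bar a$.

*Proof of (4).* Both variables lie in $[K,K+M]$, where $M=6L^2/K'$. Apply Lemma 2.3 with center $K+M$. If $K\le L$, then $\lambda M^2/(K+M)\le\lambda M=6c_2L$. If $K>L$, then $\lambda M^2/(K+M)\le\lambda M^2/K=36c_2L$. Both are at most $L/8$.

Proposition 2.2 gives $s^*=\Omega(mK/L)$, as claimed. ◀

### 3.3 Construction of $U$ and $V$: using the tolerance

▶ **Lemma 3.3.** $s^*=\Omega\big(k\rho^2/(\delta^2\Lambda)\big)$, *where* $\Lambda=\log(2+k\rho^4/t)$.

**Proof.** Let $\ell=\log(2+k/t)$. Since $\delta m\le k$, Lemma 3.2 gives $s^*=\Omega(m/(\delta\ell))$. So we may assume $k\rho^2/(\delta^2\Lambda)\ge A'm/(\delta\ell)$, where $A'$ is a large constant chosen after $c_1,c_2,C_1$ below. This implies
$$\delta/\rho\le\rho\ell/(A'\Lambda).\tag6$$

Use the parameters (5). Let $\alpha=\min(\varepsilon_1,\delta)$ and $\varepsilon=\alpha+\delta$. Then $\delta\le\varepsilon\le\min(2\delta,\varepsilon_2)$ and $\alpha\ge\rho\varepsilon/2$. For small constants $c_1,c_2$ and a large constant $C_1$, put
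$$\zeta=c_1\rho,\qquad d=\lceil C_1\Lambda\rceil,\qquad h=\frac{5\varepsilon\bar a}{a\zeta}\asymp\frac\delta\rho,\qquad\lambda=\frac{c_2}{adh^2}.$$
Since $\ell\le\Lambda+4\log(1/\rho)$, we have $\rho\ell\le4\Lambda$. So (6) gives $h\le1$.

With an independent uniform sign $\xi$, define
$$U=a\big(1+\xi h\sqrt{Y_0}\big)^2,\qquad V=a\big(1+\xi h\sqrt{Y_1}\big)^2.$$
After averaging over $\xi$, the $j$-th power is a polynomial of degree $j$ in $Y_0$ or $Y_1$. Hence $U$ and $V$ share their first $d+2$ moments. As $Y_0$ is a nonnegative integer, each of $\Pr[Y_0\ne0]$, $\mathbb E\sqrt{Y_0}$ and $\mathbb EY_0$ is at most $C\zeta^2$.

*Proof of (2).* We have $\mathbb EU=a(1+h^2\mathbb EY_0)\le2a\le c_*\bar a$, and
$$\mathbb E(U-a)^2=\mathbb E(V-a)^2\le Ca^2h^2\zeta^2.\tag7$$
Multiplying (7) by $\lambda$ gives at most $Cc_2a\le c_*\bar a$.

*Proof of (3).* For small $c_1$,
$$\mathbb E\langle U\rangle\le\mathbb E|U-a|\le Cah\zeta^2=5C\zeta\varepsilon\bar a\le c_*\alpha\bar a.$$
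With probability at least $1-c_*$ we have $Y_1=\zeta^2$. In that case $|V-a|$ lies between $ah\zeta=5\varepsilon\bar a$ and $15\varepsilon\bar a\le1/2$. As $a$ is an integer, $\langle V\rangle\ge5\varepsilon\bar a$.

*Proof of (4).* Both variables are within $M=a(4hd+3h^2d^2)$ of $a$. We distinguish two cases.

Suppose $\rho^8\ge t/k$. Then $\Lambda\ge\ell/2$, so $2e^{-d/2}\le c_*/R$ for large $C_1$. Considering $hd\le1$ and $hd>1$ separately shows that $M^2/(a+M)\le49ah^2d^2$. Hence $\lambda(2M)^2/(a+M)\le196c_2d\le d/8$. The first bound of Lemma 2.3, with center $a+M$, radius $2M$ and $L=d$, gives (4).

Suppose $\rho^8<t/k$. Then $\rho\ell\le C$, so (6) gives $hd\le1$. Apply the second bound of Lemma 2.3 with center $a$, radius $7ahd$ and $L=d$. By (7), $q\le C\rho^2$. Since $R\rho^4\le e^\Lambda$, we get $H^2\le C\rho^4e^{-d}\le c_*/R$ for large $C_1$.

Proposition 2.2 applies, and $\lambda m\asymp k\rho^2/(\delta^2\Lambda)$. ◀

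Lemmas 2.1, 2.4, 3.2 and 3.3 together prove the lower bound in Theorem 1.1.

## 4 Estimating the distance (Proof of Theorem 1.3)

From now on $x=mp$, and $N_i$ is the number of occurrences of $i$ among $s$ samples. We put $\lambda=s/m$.

### 4.1 Estimating band-limited functions

Call $g:[0,\infty)\to\mathbb R$ *$(T,B)$-admissible* if $g(0)=0$ and $g$ extends to an entire function satisfying $|g'(z)|\le Be^{T|\mathrm{Im}\sqrt z|}$. Its *estimator* is
$$G(N)=\sum_{j=1}^N\binom Nj\frac{g^{(j)}(0)}{\lambda^j}.$$

▶ **Lemma 4.1.** *If $g$ is $(T,B)$-admissible, then $\mathbb E\,G(\mathrm{Poi}(\lambda v))=g(v)$ for all $v\ge0$. Moreover, for all $N\ge0$,*
$$|G(N+1)-G(N)|\le\nu:=3Be^{T^2/(4\lambda)}/\lambda.$$

**Proof.** Multiplying power series gives $\sum_NG(N)z^N/N!=e^zg(z/\lambda)$, which proves the first claim. Differentiating,
$$\sum_N\big(G(N+1)-G(N)\big)\frac{z^N}{N!}=\frac{e^zg'(z/\lambda)}\lambda.$$
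The case $N=0$ is immediate. For $N\ge1$, take $z=Ne^{i\vartheta}$ with $|\vartheta|\le\pi$, and let $\sigma=|\sin(\vartheta/2)|\ge|\vartheta|/\pi$. Then
$$|e^zg'(z/\lambda)|\le Be^{N-2N\sigma^2+T\sigma\sqrt{N/\lambda}}\le Be^{N-N\sigma^2+T^2/(4\lambda)}.$$
Now use Cauchy's formula and $N!\le e\sqrt N(N/e)^N$. The increment is at most $Be^{T^2/(4\lambda)}/\lambda$ times
$$\frac{e\sqrt N}{2\pi}\int_{\mathbb R}e^{-N\vartheta^2/\pi^2}d\vartheta=\frac{e\sqrt\pi}2<3.\qquad◀$$

The next bound does not depend on the number of functions. Its covering argument is the usual one for monotone processes [16].

▶ **Proposition 4.2.** *Let $g_0=0,g_1,\dots,g_J$ be such that $\sum_j\sigma_j(g_j-g_{j-1})$ is $(T,B)$-admissible for every $\sigma\in[-1,1]^J$. For $t\ge1$, with probability at least $1-e^{-t}$,*
$$Z:=\max_j\Big|\sum_iG_j(N_i)-\sum_ig_j(x_i)\Big|\le CBm\,e^{mT^2/(4s)}\sqrt{t/s}.$$

**Proof.** By Lemma 4.1, adding or removing one sample changes $Z$ by at most $\nu$. McDiarmid's inequality gives $Z\le\mathbb EZ+\nu\sqrt{2st}$ with probability at least $1-e^{-t}$. Drawing $\mathrm{Poi}(s)$ samples instead of $s$ changes $\mathbb EZ$ by at most $\nu\sqrt s$. So it suffices to prove $\mathbb EZ\le C\nu\sqrt s$ when the $N_i\sim\mathrm{Poi}(\lambda x_i)$ are independent.

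Let $N'$ be an independent copy of $N$, and let $Y_i(j)=G_j(N_i)-G_j(N_i')$. By unbiasedness and symmetrization, $\mathbb EZ\le\mathbb E\max_j|\sum_i\xi_iY_i(j)|$.

Fix $N$ and $N'$. Put $w_i=\nu|N_i-N_i'|$ and $W^2=\sum_iw_i^2$. Lemma 4.1, applied with suitable signs $\sigma_j$ for each $i$, gives $\sum_j|Y_i(j)-Y_i(j-1)|\le w_i$. Therefore
$$v(j)=\sum_iw_i\sum_{l\le j}|Y_i(l)-Y_i(l-1)|$$
is nondecreasing with values in $[0,W^2]$, and $\|Y(j)-Y(j')\|_2^2\le|v(j)-v(j')|$.

So the set $\{Y(j)\}_j$ contains $0$, has diameter at most $W$, and has $\mathcal N(\eta W)\le1+\eta^{-2}$. Fact 1.6 bounds the expectation over the signs by $CW$. Finally, $\mathbb EW^2=2\nu^2s$. ◀

### 4.2 Smoothing in the variable $\sqrt x$

Fix a real even Schwartz function $\kappa$ whose Fourier transform $\hat\kappa(\omega)=\int\kappa(v)e^{-i\omega v}dv$ equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Then $\int\kappa=1$, and all higher moments of $\kappa$ vanish. For $T\ge1$ and a Lipschitz function $\phi$ on $[0,\infty)$ with $\phi(0)=0$, define
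$$\Phi(u)=\phi(u^2),\qquad F(u)=\int\Phi(u+v/T)\kappa(v)\,dv,\qquad(\mathcal S_T\phi)(x)=F(\sqrt x)-F(0).$$
The operator $\mathcal S_T$ is linear and fixes the function $x\mapsto x$.

▶ **Lemma 4.3.** *Let $\phi$ be $1$-Lipschitz and $g=\mathcal S_T\phi$.*

1. *The function $g$ is $(T,C)$-admissible.*
2. *For all $x\ge0$, $|g(x)-\phi(x)|\le C\sqrt x/T$.*
3. *If $\phi'$ is $T$-Lipschitz on $[0,1)$, then $|g(x)-\phi(x)|\le Cx/T$ for all $x\ge0$.*

**Proof.** *Item 1.* The function $F$ is even, has polynomial growth, and has Fourier transform supported in $[-T,T]$. By the Paley–Wiener–Schwartz theorem it is entire of exponential type at most $T$. Hence $g$ is entire, and $g'(u^2)=F'(u)/(2u)$ has type at most $T$ in $u$.

For real $u$, the bound $|\Phi'(u)|\le2|u|$ gives $|F'(u)|\le C(|u|+1/T)$. It also gives
$$|F''(u)|=T\Big|\int\Phi'(u+v/T)\kappa'(v)\,dv\Big|\le C(T|u|+1).$$
Use the first estimate for $|u|\ge1/T$, and the second together with $F'(0)=0$ for $|u|\le1/T$. We get $|F'(u)|\le C|u|$, and Fact 1.5 applies.

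*Item 2.* The Lipschitz condition gives $|F(u)-\Phi(u)|\le C(|u|/T+T^{-2})$, which suffices for $x\ge T^{-2}$. For smaller $x$, item 1 gives $|g(x)|+|\phi(x)|\le Cx\le C\sqrt x/T$.

*Item 3.* For $x\ge1/2$ this follows from item 2. For $x\le1/2$ and all $y\ge0$,
$$|\phi(y)-\phi(x)-\phi'(x)(y-x)|\le4T(y-x)^2.$$
Put $y=(\sqrt x+v/T)^2$ and integrate against $\kappa$. The linear term vanishes, so $|F(\sqrt x)-\phi(x)|\le C(x/T+T^{-3})$. Used at $x$ and at $0$, this settles the case $x\ge T^{-2}$.

For $x\le T^{-2}$, subtract $\phi'(0)y$ from $\phi(y)$. This leaves $g-\phi$ unchanged, and now $|\phi(y)|\le4Ty^2$. For $|u|\le1/T$ we get
$$|F''(u)|=T^2\Big|\int\Phi(u+v/T)\kappa''(v)\,dv\Big|\le C/T.$$
Thus $|g(x)|\le Cx/T$, and also $|\phi(x)|\le4x/T$. ◀

### 4.3 Putting it together: proof of Theorem 1.3

If $\delta\ge k/m$, output $0$. Otherwise let $T=\lceil A\sqrt{k/m}/\delta\rceil\le2A\sqrt{k/m}/\delta$, where $A$ is a large constant. Put $\psi_0=0$, and for $j=1,\dots,T$ put
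$$\psi_j=T\int_{(j-1)/T}^{j/T}\varphi_\theta\,d\theta.$$
Let $g_j=\mathcal S_T\psi_j$. The estimate is $\frac1m\max_j\sum_iG_j(N_i)$.

*Averaging over $\theta$.* Let $\theta^*$ attain the maximum in Lemma 1.4. Increasing $\theta$ by $\eta$ decreases $\sum_i\varphi_\theta(x_i)$ by at most $\eta\sum_i\{x_i\}\le\eta k$. If $\theta^*\le1-1/T$, one of the integration intervals lies in $[\theta^*,\theta^*+2/T]$. Otherwise $\Delta(x)\le(1-\theta^*)k\le k/T$. In both cases,
$$\Delta(x)-2k/T\le\max_j\sum_i\psi_j(x_i)\le\Delta(x).$$

*Smoothing.* Almost everywhere, $\varphi_\theta'(y)=\mathbf 1[\{y\}<\theta]-\theta$. So $\psi_j$ is $1$-Lipschitz, and $\psi_j'$ is $T$-Lipschitz on $[0,1)$. By Lemma 4.3,
$$\sum_i|g_j(x_i)-\psi_j(x_i)|\le\frac CT\min\Big(\sum_i\sqrt{x_i},\ m\Big)\le\frac{C\sqrt{km}}T.$$
For large $A$, the errors so far add up to at most $\delta m/2$.

*Sampling.* Both $\mathbf 1[\{y\}<\theta]$ and $\theta$ are nondecreasing in $\theta$ with values in $[0,1]$. Hence $\sum_j|\psi_j'-\psi_{j-1}'|\le2$ almost everywhere. By Lemma 4.3, Proposition 4.2 applies with $B=C$.

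Write $w=k/t$, and take
$$s=\Big\lceil \frac{A't}{\delta^2}\Big(1+\frac w{\log(2+w)}\Big)\Big\rceil,\qquad A'\ge4A^2.$$
Then $e^{mT^2/(4s)}\le(2+w)^{1/4}$. With probability at least $1-e^{-t}$, the sampling error is at most
$$\frac{C\delta m\,(2+w)^{1/4}}{\sqrt{A'(1+w/\log(2+w))}},$$
which is at most $\delta m/2$ for large $A'$. This proves the upper bound.

An estimator with accuracy $\delta$ yields a $(3\delta,6\delta,\gamma)$-tester. Optimality therefore follows from the lower bound in Theorem 1.1. ◀

## 5 The tolerant tester (upper bound in Theorem 1.1)

Let $c_0>0$ be a small constant, fixed below. If $\rho\ge c_0$, estimate the distance within $\delta/3$ by Theorem 1.3 and compare it with $(\varepsilon_1+\varepsilon_2)/2$. The cost is within the bound (1). For the rest of this section, assume $\rho<c_0$.

### 5.1 A function that vanishes at the integers

▶ **Lemma 5.1.** *For every $T\ge1$ there are a function $f$ and a $(120T,C)$-admissible function $g$ such that, for all $x\ge0$:*

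1. *$0\le f(x)\le C\langle x\rangle$;*
2. *$f(x)\ge x$ if $x\le1/4$, and $f(x)\ge\min\big(\langle x\rangle,\ T\langle x\rangle^2/\sqrt x\big)$ if $1/4<x\le T^2$;*
3. *$|g(x)-f(x)|\le Cx/T^8$.*

**Proof.** Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$. Define
$$f(x)=x\chi(4x)+\sum_{1\le j\le2T}\chi\Big(\frac{j\sqrt x}T\Big)\frac{\sin^2(\pi jx)}{j^2},\qquad g=\mathcal S_{120T}f.$$

*Items 1 and 2.* Item 1 follows from $\sin^2(\pi jx)\le\min(1,\pi^2j^2\langle x\rangle^2)$. The first part of item 2 is clear. For the second, let $J=\min(T/\sqrt x,\,1/(2\langle x\rangle))\in[1,2T]$. Each term with $j\le J$ is at least $4\langle x\rangle^2$, so $f(x)\ge2J\langle x\rangle^2$.

*Admissibility.* By Lemma 4.3 it suffices to show $|f'|\le C$. Differentiating the sines gives $\pi\sum_j\chi(j\sqrt x/T)\sin(2\pi jx)/j$. This is bounded by Abel summation, because the partial sums of $\sum_j\sin(j\vartheta)/j$ are uniformly bounded.

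Differentiating the cutoffs gives terms of size at most $C/(jT\sqrt x)$. They vanish unless $T/\sqrt x\le j\le2T/\sqrt x$, and with $j\le2T$ this forces $\sqrt x\ge1/2$. Their sum is therefore bounded too.

*Item 3.* Let $\Phi(u)=f(u^2)$. We claim that $|\hat\Phi(\omega)|\le C|\omega|^{-11}$ for $|\omega|\ge60T$. The term $u^2\chi(4u^2)$ is a fixed smooth function with compact support, so it satisfies this bound.

The rest of $\Phi$ is a combination, with bounded total weight, of the functions $\chi(ju/T)e^{2\pi i\sigma ju^2}$ for $\sigma\in\{-1,0,1\}$. The Fourier transform of such a function is
$$\frac Tj\int\chi(v)\exp\Big(-i\,\frac{\omega T}j\Big(v-\frac{2\pi\sigma T}\omega v^2\Big)\Big)\,dv.$$
On $[-2,2]$, the inner quadratic has derivative at least $1/2$ and second derivative at most $1/4$ in absolute value. Eleven integrations by parts bound the expression by $C(j/T)^{10}|\omega|^{-11}$. Since $j\le 2T$, the claim follows.

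Let $F$ be the smoothing of $\Phi$ at bandwidth $120T$. Its transform $\hat\Phi(\omega)\hat\kappa(\omega/(120T))$ agrees with $\hat\Phi$ for $|\omega|\le60T$. Hence
$$\sup|F''-\Phi''|\le C\int_{|\omega|\ge60T}|\omega|^{-9}d\omega\le CT^{-8}.$$
As $F-\Phi$ is even, Taylor's formula at $0$ gives item 3. ◀

### 5.2 Putting it together: two bandwidths

Write $\varepsilon=\varepsilon_2\ge\delta$. Let $s$ be $A$ times the expression in (1), rounded up, where $A$ is a large constant. Put
$$y=s\varepsilon^2/t\ge A,\qquad z=s\varepsilon^2/\sqrt{kt}=y\sqrt{t/k}\ge A.$$

**Algorithm 1** (for $\rho<c_0$).

1. Set $(b_1,r_1)=(y,\min(k,ty^{3/2}))$ and $(b_2,r_2)=(z,k)$. Test 1 is always *active*. Test 2 is active if $k>ty^{3/2}$.
2. For each active test $l$, set $T_l=\frac1{170}\sqrt{(s/m)\log b_l}$ and $\beta_l=\min(1,\varepsilon T_l\sqrt{m/r_l})$. Take $f_l,g_l$ from Lemma 5.1 with $T=T_l$.
3. Draw $s$ samples. For each active test, compute $Z_l=\frac1m\sum_iG_l(N_i)$.
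4. Output reject if some $Z_l>\varepsilon\beta_l/256$. Otherwise output accept.

We first record some bounds on the parameters. Suppose $v\ge A$ and $w\le2(v/A)\log(2+w^2)$. Then $w\le Cv^2$, and substituting back gives $w\le C(v/A)\log v$. Applying this to the first and last terms of (1) yields
$$\varepsilon m/t\le C(y/A)\log y,\qquad\rho^2\sqrt{k/t}\le C(z/A)\log z.\tag8$$

The first inequality gives $T_1^2\ge c'A/\varepsilon$. If test 2 is active, then $z<y$ and $m>ty^{3/2}$. So (8) gives $\varepsilon\le C\log y/\sqrt y\le C/\log^2y$, and $T_2^2\ge T_1^2/\log y\ge c'A/\sqrt\varepsilon$. Thus every active test has
$$T_l^2\ge c'A/\sqrt\varepsilon\ge1,\qquad\beta_l=\min\Big(1,\ \tfrac1{170}\sqrt{yt\log(b_l)/r_l}\Big)\ge\varepsilon.\tag9$$
The last inequality uses $T_l\ge1$ and $r_l\le m$.

▷ **Claim 5.2.** With probability at least $1-\gamma$, every active test has $|Z_l-\frac1m\sum_if_l(x_i)|\le\varepsilon\beta_l/1000$.

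*Proof.* By Lemma 5.1 and (9), replacing $f_l$ by $g_l$ costs at most $CT_l^{-8}\le C\varepsilon^2/A^4\le C\varepsilon\beta_l/A^4$.

Apply Proposition 4.2 with $J=1$ and with $t+1$ in place of $t$. Since $m(120T_l)^2/(4s)\le\frac18\log b_l$, the sampling error is at most $C\varepsilon b_l^{1/8}/\sqrt y$. By (9), $\beta_1\ge c'y^{-1/4}$, and $\beta_2\ge c'z/\sqrt y$ when test 2 is active. The sampling errors are therefore at most $Cy^{-1/8}\varepsilon\beta_1$ and $Cz^{-7/8}\varepsilon\beta_2$. Take $A$ large and use a union bound. ◁

We now assume that the event of Claim 5.2 holds.

- *Completeness.* Let $\mathrm{dist}(p)\le\varepsilon_1$. By Lemmas 1.4 and 5.1, $\frac1m\sum_if_l(x_i)\le C\rho\varepsilon$.

  If $k<t$, only test 1 is active, and $\beta_1=1$. If $k\ge t$, then $b_l\ge z$ and $r_l\le k$, so (8) gives $\rho^2\le(C/A)\,yt\log(b_l)/r_l$. In both cases $\rho\le\max(c_0,C/\sqrt A)\,\beta_l$.

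  For small $c_0$ and large $A$ we get $Z_l\le\varepsilon\beta_l/500$, and the algorithm accepts.

- *Soundness.* Let $\mathrm{dist}(p)>\varepsilon$, so that $\sum_i\langle x_i\rangle>\varepsilon m$. At most $m/T_1^2\le\varepsilon m/4$ indices have $x_i>T_1^2$. We split the others into three sets.

  Let $I_0=\{i:x_i\le1/4\}$. Let $I_2=\{i:1/4<x_i\le T_2^2\}$ if test 2 is active, and $I_2=\emptyset$ otherwise. Let $I_1$ contain the remaining indices with $x_i\le T_1^2$.

  At most $4k$ indices have $x_i>1/4$. If test 2 is active, then (8) also gives
  $$|I_1|\le m/T_2^2\le C\varepsilon m\log(y)/A\le Cty\log^2(y)/A^2\le r_1.$$
  Thus $|I_l|\le4r_l$ for $l=1,2$ in all cases.

  One of the three sets has $\sum\langle x_i\rangle\ge\varepsilon m/4$. If it is $I_0$, then $\sum_if_1(x_i)\ge\varepsilon m/4$. If it is $I_l$ with $l\in\{1,2\}$, split $I_l$ according to which term attains the minimum in item 2 of Lemma 5.1. One of the two parts, say $I$, has $\sum_{i\in I}\langle x_i\rangle\ge\varepsilon m/8$. Then either $\sum_if_l(x_i)\ge\varepsilon m/8$ or, by Cauchy–Schwarz,
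  $$\sum_if_l(x_i)\ge T_l\,\frac{(\varepsilon m/8)^2}{\sum_{i\in I}\sqrt{x_i}}\ge\frac{T_l\varepsilon^2m^2}{128\sqrt{r_lm}}\ge\frac{\varepsilon\beta_lm}{128}.$$
  So some active test has $Z_l\ge\varepsilon\beta_l(1/128-1/1000)>\varepsilon\beta_l/256$, and the algorithm rejects.

This completes the proof of Theorem 1.1. ◀

## 6 Conclusion and open problems

For $\varepsilon_2\le c\min(1,n/m)$, we have determined the sample complexity of tolerant grainedness testing up to universal constants, jointly in the domain size, the grain, both distances and the failure probability. Two questions remain.

- **(i)** Our lower bounds do not cover $\varepsilon_2$ close to the largest possible distance. What is the complexity there, for instance when $n\gg m$ and $\varepsilon_2\to1$?
- **(ii)** We have not bounded the running time of our algorithms. Can the bound (1) be attained in time nearly linear in the number of samples?

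## References

1. R. P. Boas. *Entire Functions*. Academic Press, 1954.
2. T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
3. C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.
4. C. L. Canonne, S. Sen, and J. Q. Yang. Settling the complexity of testing grainedness of distributions, and application to uniformity testing in the Huge Object model. *ITCS*, 2025.
5. I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.
6. R. Ferreira Pinto Jr. and N. Harms. Testing support size more efficiently than learning histograms. *STOC*, 2025.
7. O. Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. ECCC TR16-015, 2016.
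8. O. Goldreich and D. Ron. A lower bound on the complexity of testing grained distributions. *Computational Complexity*, 2023.
9. Y. Han, J. Jiao, and T. Weissman. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018.
10. Y. Hao and A. Orlitsky. Unified sample-optimal property estimation in near-linear time. *NeurIPS*, 2019.
11. J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.
12. L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan. Testing imprecise hypotheses. Preprint, 2025.
13. O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
14. L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.
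15. M. Parnas, D. Ron, and R. Rubinfeld. Tolerant property testing and distance approximation. *Journal of Computer and System Sciences*, 2006.
16. D. Pollard. *Empirical Processes: Theory and Applications*. IMS, 1990.
17. G. Valiant and P. Valiant. Estimating the unseen: improved estimators for entropy and other properties. *Journal of the ACM*, 2017.
18. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
19. Q. Wang. Optimal support size testing. arXiv:2610.18723, 2026.
20. Y. Wu and P. Yang. Polynomial methods in statistical inference: theory and practice. *Foundations and Trends in Communications and Information Theory*, 2020.
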